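# A Nearly Linear Time Algorithm for Semidefinite Programming from Random Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a first-order algorithm for semidefinite programs with $m$ Gaussian constraints on an $n\times n$ matrix. The cost, and the matrix that generates the right-hand side, are arbitrary positive semidefinite matrices, and the solution may have any rank. For all but a small fraction of the values of $m$ between $n\,\mathrm{polylog}(n/\epsilon)$ and $0.45n^2$, the method reaches accuracy $\epsilon$ with high probability in time $mn^2\,\mathrm{polylog}(n/\epsilon)$. Up to logarithms, this is the time needed to read the input.

## 1 Introduction

Solvers for semidefinite programs (SDPs) force a choice between accuracy and speed. Interior point methods reach high accuracy, but their known running times exceed the input size by a polynomial factor. First-order methods have cheap iterations, but their general guarantees depend polynomially on the accuracy or on spectral gaps of the unknown solution.

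Zheng and Lafferty [1] found a class of SDPs for which one can have both. They studied

$$\min_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\qquad\text{where } b=\mathcal A(X_0).\tag{1}$$

Here $\mathcal A(X)_i=\operatorname{tr}(A_iX)$, and $A_1,\dots,A_m$ are independent draws from the Gaussian Orthogonal Ensemble. They took $C=I$ and $X_0$ of low rank, with $m$ so large that $X_0$ itself is the solution. They proved that gradient descent on a factorization of $X$ converges linearly, and suggested that a much wider class of SDPs might be within reach.

We show that first-order methods can solve essentially the whole family (1). The matrices $C,X_0\succeq0$ are arbitrary and fixed in advance, and $X_0$ is hidden from the algorithm. The solution may be far from $X_0$, and its rank may be proportional to $n$. We prove the following.

- Problem (1) can be solved to accuracy $\epsilon$ with $\mathrm{polylog}(n/\epsilon)$ applications of $\mathcal A$ and its adjoint, and as many $n\times n$ eigendecompositions. This holds for every $C$ and $X_0$ and most $m$.
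- Primal and dual quadratic growth hold at the solution with polylogarithmic constants. No eigenvalue gap is assumed. The cause is the curvature of the semidefinite cone, combined with eigenvalue repulsion.

Our method uses eigendecompositions in place of a factorization. The powers of the logarithm are large, and we make no claim about practical speed.

Section 2 relates (1) to a denoising problem, and Section 3 discusses earlier work. The algorithm is in Section 4, its analysis in Section 5, and its cost in Section 6. The appendices contain the proofs.

## 2 Semidefinite Programming and Matrix Denoising

Let $\mathbb S^n$ be the space of symmetric matrices, of dimension $N=n(n+1)/2$. All norms are Euclidean or Frobenius, and $\hat x=x/\|x\|$. We write $Y=Y_+-Y_-$ for the decomposition into positive and negative parts. Apart from Theorem 2 and Section 6, we assume

$$\kappa^{-1}I\preceq C,\,X_0\preceq I.\tag{2}$$

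Only $\log\kappa$ will affect the running time.

Both (1) and its dual are strictly feasible. Hence there are optimal $X^\star,y^\star$ with $S^\star=C-\mathcal A^*(y^\star)\succeq0$ and $\langle X^\star,S^\star\rangle=0$. The single matrix $X^\star-S^\star$ encodes this pair. For $Y\in\mathbb S^n$ define

$$z=Y_+-X_0,\qquad g=C-Y_-,\qquad \Sigma=\{Y\text{ indefinite}:\langle z,g\rangle=0\}.$$

With $L=\ker\mathcal A$, the matrix $Y$ is optimal exactly when $z\in L$ and $g\in L^\perp$. An optimal $Y$ that is semidefinite would force $X_0\in L$ or $C\in L^\perp$. So almost surely every optimal $Y$ lies in $\Sigma$.

**Definition 1.** Let $G\in\mathbb S^n$, $0<\mu<\|G\|$, and $\nu=(\|G\|^2-\mu^2)^{1/2}$. We say that $Y\in\Sigma$ *solves* $(G,\mu)$ if $G=\mu\hat z+\nu\hat g$.

There is at most one such $Y$ (Lemma 2). With $a=\mu/\|z\|$ and $\beta=\nu/\|g\|$, the definition reads

$$aY_+-\beta Y_-=aX_0-\beta C+G.\tag{3}$$

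Thus $aY_+$ is the positive part of a matrix corrupted by the noise $G$. After averaging over $m$, the solution of (1) may be treated as if this noise were Gaussian.

**Theorem 1.** *For $2\le m\le N-2$, the optimal $Y$ is almost surely unique. Let $\mu,\nu$ be chi variables with $m$ and $N-m$ degrees of freedom, independent of each other and of $\mathcal A$. Set $G=\mu\hat z+\nu\hat g$, and let $\mathbb E_m$ denote the resulting expectation.*

*(i) For every measurable $F\ge0$,*

$$\sum_m\frac{\mathbb E_mF(G,\mu)}{2\sqrt{m(N-m)}}\le\mathbb E\int_0^{\|G\|}\frac{F(G,\mu)\,d\mu}{\sqrt{\|G\|^2-\mu^2}},$$

*where on the right $G$ is standard Gaussian in $\mathbb S^n$.*

*(ii) Given $Y$, the subspace $L'=L\cap z^\perp$ of $W=\{z,g\}^\perp$ has a density with respect to the uniform law. Under that law, this density has second moment at most $m^2$.*

The conditioning of (1) is therefore tied to the Jacobian $J(Y)$ of the map $Y\mapsto Y_+$. If $Y$ is nonsingular with eigenvalues $\lambda_i$, the eigenvalues of $J$ are the divided differences $w_{ij}\in[0,1]$, $i\le j$, of $x\mapsto x_+$ at $\lambda_i,\lambda_j$. Define

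$$\operatorname{curv}(Y)=\sum_{\lambda_i>0>\lambda_j}\frac{\lambda_i|\lambda_j|}{(\lambda_i+|\lambda_j|)^2}.$$

For nonsingular $Y$ this equals $\operatorname{tr}(J-J^2)$. We will see that $\operatorname{tr}J\approx m$ at the matrix (3), and that (1) is well conditioned when $\operatorname{tr}J^2$ is noticeably smaller. For a linear program $J$ is a projection and the two traces agree, so this mechanism is absent.

## 3 Related Work

Factored methods go back to Burer and Monteiro [2]. The sample size of [1] was reduced by Tu et al. [3] and Stöger and Zhu [4]; see also [5]. These results recover a planted low-rank matrix. Projected gradient descent is known to converge linearly in the exact recovery regime [6], and more generally down to the statistical error [7]. Here the analogue of that error is $\|X^\star-X_0\|$, and the main difficulty is to continue below it.

Interior point methods [8, 9] solve arbitrary SDPs, and their exponents were recently improved [10, 11]. To our knowledge, none of these bounds is nearly linear in $mn^2$. Generic SDPs are nondegenerate and strictly complementary [12]. This yields local error bounds and local linear rates [13, 14], with constants that depend on the spectrum of the solution. Amelunxen and Bürgisser [15] found the law of the optimal rank in a fully Gaussian model.

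The algorithm combines two known devices: constraint aggregation [16] and restarting under a growth condition [17]. Theorem 1 is a kinematic formula in the tradition of [15, 18, 19], which we prove in the form we need. The criterion $\operatorname{tr}J^2<m$ is the de Almeida–Thouless stability condition, familiar from iterative schemes for spin glasses [20]. We also use Gordon's inequality [21, 22], the Maurey–Pisier rotation [23], and a resolvent argument of subordination type [24]. The last gives a localized relative of the Wegner estimate in [25]. The main new step is to verify the stability criterion for arbitrary data.

## 4 A First-Order Algorithm for Semidefinite Programming

Write $r(X)=(\mathcal A(X)-b)/\sqrt m$. Given a center $\bar X$, a radius $R$, and a vector $y\in\mathbb R^m$, we replace the $m$ constraints by one:

$$\varphi(y)=\min\{\langle C,X\rangle:\ X\succeq0,\ \|X-\bar X\|\le2R,\ \langle y,r(X)\rangle\ge0\}.\tag{4}$$

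A *solution with tolerance $\xi$* is any $X\succeq0$ such that

$$\langle C,X\rangle\le\varphi(y),\qquad\|X-\bar X\|\le3R,\qquad\langle y,r(X)\rangle\ge-\xi.$$

Finding one amounts to a projected gradient step $(\bar X-\lambda_1C+\lambda_2\mathcal A^*y)_+$, with a search over the two step sizes (Section 6).

> **Algorithm 1.** Restarted constraint aggregation
>
> **Input:** $\mathcal A,b,C,\kappa$, and integers $\Gamma\ge1$, $k_0\ge0$.
>
> Set $T=(400\Gamma^4)^2$ and $X^0=0$. For $k=0,1,2,\dots$:
>
> 1. Set $R=2^{1-k}n\kappa$ and $s=\min(1,2^{k_0-k})$. Set $y_1=0$ if $k\le k_0$, and $y_1=y^k$ otherwise.
> 2. For $t=1,\dots,T$, let $X_t$ solve (4) for $\bar X=X^k$ and $y=y_t$, with tolerance $sR/T$. Update
> $$y_{t+1}=y_t-\frac{s}{12\Gamma^2R\sqrt T}\,r(X_t).$$
> 3. Set $X^{k+1}=\frac1T\sum_tX_t$. Set $y^{k+1}=\hat y_t$, where $t$ maximizes $\langle C,X_t\rangle$.

Problem (4) is a relaxation of (1) whenever the ball contains $X^\star$. So every $X_t$ has cost at most the optimal value, denoted OPT, and only feasibility needs repair. The dual updates force the residuals to cancel on average.

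While $R$ exceeds $\|X^\star-X_0\|$, the problem resembles exact recovery, and only the primal radius shrinks. After that, the primal and dual radii shrink together. The index $k_0$ marks the switch. It has $O(\log(n\kappa))$ possible values, so all can be tried.

## 5 Convergence Analysis

Our main result allows singular data.

**Theorem 2.** *There are absolute constants $c,c'$ and a deterministic algorithm with the following property. Let $0\preceq C,X_0\preceq I$ and $\epsilon,\delta\in(0,\frac12)$, and put $\Theta=c\,\delta^{-1}\log(n/\epsilon)$. Given $\mathcal A,b,C,\epsilon,\delta$, the algorithm uses at most $\Theta^{c'}$ applications of $\mathcal A$ and $\mathcal A^*$, and at most $\Theta^{c'}$ eigendecompositions. Let $P_m$ be the probability that it fails to return $X_{\rm out}\succeq0$ with*

$$\|\mathcal A(X_{\rm out})-b\|\le\epsilon,\qquad\langle C,X_{\rm out}\rangle\le\langle C,X\rangle+\epsilon(1+\operatorname{tr}X)\quad\text{for all feasible }X.$$

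*Then*

$$\sum_{n\Theta^{40}\le m\le0.9N}\frac{P_m}{m}\le\delta.\tag{5}$$

In particular, in any interval $[M,2M]$ within this range, all but a fraction $O(\sqrt\delta)$ of the integers $m$ have $P_m\le\sqrt\delta$.

There is a reason to allow exceptional $m$. Let $C$ be a projection with a kernel of dimension $k=n/2$. Let $X_0$ be supported on that kernel, and take $m=k(k+1)/2$. Then (1) amounts to a square Gaussian linear system, and nearly linear time would mean solving it in time $m^2\,\mathrm{polylog}(m/\epsilon)$. We know of no such method.

The proof has four steps. From now on we assume (2), and we let $\Theta$ be any number with

$$\Theta\ge c_0\delta^{-1}\log(n\kappa),$$

where $c_0$ is a large absolute constant. We may assume $n\ge\Theta^{40}$, since otherwise the range of $m$ is empty. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants independent of $c_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\Theta^2)}$. Such events survive union bounds of size $(n\kappa)^{O(1)}$.

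The first step is a deterministic condition for convergence. Put

$$\alpha=\|X^\star-X_0\|,\qquad q(X)=-\langle\hat y^\star,r(X)\rangle,\qquad\mathcal F=\{X\succeq0:\langle C,X\rangle\le\mathrm{OPT}\}.$$

Weak duality gives

$$\langle C,X\rangle\ge\mathrm{OPT}-\sqrt m\,\|y^\star\|\,q(X)\qquad\text{for all }X\succeq0,\tag{6}$$

so $q\ge0$ on $\mathcal F$.

**Definition 2.** The *regularity condition* $RC(\Gamma)$ consists of three properties.

**C1** (smoothness). For $X\in\mathcal F$, $\ \|r(X)\|\le\Gamma\big(\|X-X^\star\|+\sqrt{\alpha q(X)}\big)$.

**C2** (primal growth). For $X\in\mathcal F$, $\ \|X-X^\star\|\le\Gamma\big(\|r(X)\|+\sqrt{\alpha q(X)}\big)$.

**C3** (dual growth). For every unit vector $y$ and $0<s\le\min(1,\|y-\hat y^\star\|)$, some $X\in\mathcal F$ has

$$\|X-X^\star\|\le s\alpha,\qquad\langle y,r(X)\rangle\ge0,\qquad\langle C,X\rangle\le\mathrm{OPT}-\sqrt m\,\|y^\star\|\,s^2\alpha/\Gamma.$$

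**Theorem 3.** *Suppose that $RC(\Gamma)$ holds and that $\alpha\le2^{1-k_0}n\kappa<2\alpha$. Then Algorithm 1 satisfies $\|X^k-X^\star\|\le2^{1-k}n\kappa$ and $X^k\in\mathcal F$ for all $k$.*

The second step is the only one that uses the spectral structure of the cone. It shows that if $J$ is nearly a projection, then $Y_+$ fluctuates as much as a linear function of the noise would.

**Theorem 4.** *Let $B\in\mathbb S^n$ be arbitrary, $G$ standard Gaussian, and $Y=B+G$. Put $D=\mathbb E\operatorname{tr}J(Y)$ and $V=\mathbb E\|Y_+-\mathbb EY_+\|^2$. Suppose that $D\ge n\Theta^{35}$ and $D-V\ge\Theta^{-4}D/2$. Then w.o.p.*

$$\operatorname{curv}(Y')\gtrsim\Theta^{-24}D\qquad\text{whenever }\|Y'-Y\|\le1.$$

The third step shows that the denoising problem is stable for most $\mu$. Let $Y$ solve $(G,\mu)$, and write

$$u=\mu\hat z,\qquad v=\nu\hat g,\qquad p=\langle C,z\rangle,\qquad\alpha=\|z\|,\qquad\gamma=\Theta^{-26}.$$

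Let $K=K_p$ be the cone generated by $\mathcal Z_p=\{\zeta:X_0+\zeta\succeq0,\ \langle C,\zeta\rangle\le p\}$. Put $\tilde q(\zeta)=-\langle v,\zeta\rangle/\mu$, and let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $z$. We call $(G,\mu)$ *good* if it has a solution with the following properties.

**A1.** Every $\zeta\in\mathcal Z_p$ satisfies

$$\|\zeta-z\|\lesssim\Theta\big(\|\zeta_\perp\|+\tilde q(\zeta)+\sqrt{\alpha\tilde q(\zeta)}\big).$$

Also, some $\zeta^\circ\in\mathcal Z_p$ has $\|\zeta^\circ-z\|\le2\alpha$ and $p-\langle C,\zeta^\circ\rangle\gtrsim\mu\alpha/(\beta\Theta)$.

**A2.** The projection onto $K$ satisfies $\|\Pi_K(-G)\|\le2\mu$. Also, w.o.p. over an independent standard Gaussian $H$, the increments $e_s=\Pi_K(G+sH)-u$ satisfy

$$\|e_s\|\le(1-\gamma)\mu s,\qquad|\langle H,e_s\rangle-\mu^2s|\le\gamma\mu^2s/4\qquad\text{for all }0<s\le\gamma/10.$$

**Theorem 5.** *Let $\mathcal I_0=[\sqrt n\,\Theta^{20}/2,\ 0.96\sqrt N]$. For standard Gaussian $G$,*

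$$\mathbb E\int_{\mathcal I_0}\mathbf 1\{(G,\mu)\text{ is not good}\}\,\frac{d\mu}{\mu}\lesssim\frac{\delta}{c_0}.$$

The last step carries this back to (1) through Theorem 1.

**Theorem 6.** *There is an absolute constant $c_1$ such that (5) holds with $P_m$ equal to the probability that $RC(\Theta^{c_1})$ fails.*

## 6 Computational Complexity

We count real arithmetic operations and charge $O(n^3)$, up to logarithms, for an eigendecomposition. Since $m\ge n$, Theorem 2 gives the last row below. Here $\omega$ is the matrix multiplication exponent.

| Method | Instances | Time, up to logarithms |
|---|---|---|
| Interior point [8] | all SDPs | $\sqrt n\,(mn^2+m^\omega+n^\omega)$ |
| Interior point [9] | all SDPs | $\sqrt n\,(m^2+n^4)+m^\omega+n^{2\omega}$ |
| This paper | problem (1), most $m$ | $mn^2$ |

**Solving the subproblem.** Compute $\mathcal A^*y$ once. For a level $\theta$ and a small $\xi'>0$, minimize over $X\succeq0$ the function

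$$\|X-\bar X\|^2+\frac{5R^2}{\xi'^2}\Big[(\langle C,X\rangle-\theta)_+^2+\langle y,-r(X)\rangle_+^2\Big].$$

The minimizer is $(\bar X-\lambda_1C+\lambda_2\mathcal A^*y)_+$, where $\lambda\in\mathbb R_+^2$ maximizes a smooth, strongly concave dual function. A dual gradient costs one eigendecomposition, and the ellipsoid method in two variables needs logarithmically many gradients.

The minimum is at most $4R^2$ when $\theta\ge\varphi(y)$. Bisection therefore finds $\theta\le\varphi(y)+\xi'$ and a point $X$ with objective at most $5R^2$. This point has $\langle C,X\rangle\le\varphi(y)+2\xi'$ and $\langle y,r(X)\rangle\ge-\xi'$. Multiplying it by $(1-2\xi'/\langle C,X\rangle)_+$ removes the excess cost and moves it by at most $2\kappa\xi'$. In round $k$ it suffices to take $1/\xi'=(2^kn\kappa)^{O(1)}$. The total is $O(\log^2(2^kn\kappa))$ eigendecompositions.

**Proof of Theorem 2.** Let $\epsilon'=\epsilon/n^5$. Replace $C$ by $(C+\epsilon'I)/2$ and $b$ by $(b+\epsilon'\mathcal A(I))/2$. The new problem satisfies (2) with $\kappa=2/\epsilon'$.

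Run Algorithm 1 with $\Gamma=\lceil\Theta^{c_1}\rceil$ for $O(\log(n/\epsilon))$ rounds, once for each $0\le k_0\le\log_2(2n\kappa^2)$. Discard any run that breaks down. By Lemma 2(a), the correct $k_0$ is among those tried. From the outputs with residual at most $\epsilon/4$, choose the cheapest and double it.

Suppose that $RC(\Gamma)$ holds and that $\mathcal A$ has operator norm $O(n)$; the latter holds w.o.p. By Theorem 3 the correct run passes the residual test, so the chosen output has cost at most the new optimum. If $X$ is feasible for (1), then $(X+\epsilon'I)/2$ is feasible for the new problem. Hence

$$\langle C,X_{\rm out}\rangle\le\langle C+\epsilon'I,X+\epsilon'I\rangle\le\langle C,X\rangle+\epsilon(1+\operatorname{tr}X).$$

The residual of $X_{\rm out}$ is at most $\epsilon/2+\epsilon'\|\mathcal A(I)\|\le\epsilon$. Apply Theorem 6 with $\delta/2$ in place of $\delta$. ∎

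## 7 Conclusion

With Gaussian constraints, low rank is not needed for fast semidefinite programming. For any cost and any feasible point, the program is well conditioned for most $m$, and a first-order method solves it in nearly linear time. We do not know whether factored gradient descent can match this bound. It also remains to treat sparse or structured constraints, where the rotational symmetry behind Theorem 1 is unavailable.

## References

[1] Q. Zheng and J. Lafferty. A convergent gradient descent algorithm for rank minimization and semidefinite programming from random linear measurements. arXiv:1506.06081, 2015.

[2] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[3] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

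[4] D. Stöger and Y. Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.

[5] Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.

[6] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.

[7] A. Agarwal, S. Negahban, and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[8] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. *FOCS*, 2020.

[9] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang. Solving SDP faster: A robust IPM framework and efficient implementation. *FOCS*, 2022.

[10] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

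[11] Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.

[12] F. Alizadeh, J.-P. Haeberly, and M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 1997.

[13] L. Ding and M. Udell. On the simplicity and conditioning of low rank semidefinite programs. *SIAM J. Optim.*, 2021.

[14] S. Kang, X. Jiang, and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Preprint, 2025.

[15] D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.*, 2015.

[16] Y. Ermoliev, A. Kryazhimskii, and A. Ruszczyński. Constraint aggregation principle in convex optimization. *Math. Program.*, 1997.

[17] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.

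[18] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[19] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[20] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[21] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[22] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[24] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.

[25] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.

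## A Ingredients

We use Gaussian integration by parts, the Gaussian Poincaré inequality, and four further standard facts.

- A nonnegative 1-Lipschitz function of a standard Gaussian vector is w.o.p. within $O(\Theta)$ of its mean and of its root mean square.
- The ordered spectrum is a 1-Lipschitz function on $\mathbb S^n$.
- A $k\times N'$ standard Gaussian matrix with $N'\asymp N$ and $k\le0.91N'$ has w.o.p. all singular values $\asymp\sqrt N$.
- (Maximal inequality.) Let $F$ be monotone with total variation $\Delta$. The set of $t$ such that $|F(t')-F(t)|>\lambda|t'-t|$ for some $t'$ has measure $O(\Delta/\lambda)$.

**Lemma 1** (Gordon [21, 22]). *Let $M:W\to\mathbb R^k$, $H\in W$ and $h\in\mathbb R^k$ be independent and standard Gaussian. Let $x_{ij}\in W$, $y_{ij}\in\mathbb R^k$ and $\theta_{ij}\in\mathbb R$ be finite families. Suppose that for each $i$, either $x_{ij}$ or $y_{ij}$ does not depend on $j$. Then*

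$$\mathbb P\big(\exists i\,\forall j:\langle y_{ij},Mx_{ij}\rangle<\theta_{ij}\big)\le2\,\mathbb P\big(\exists i\,\forall j:\|y_{ij}\|\langle H,x_{ij}\rangle+\|x_{ij}\|\langle h,y_{ij}\rangle<\theta_{ij}\big).$$

By approximation, for continuous families $j$ may range over a compact set, and $i$ over a countable union of compact sets.

Let $\mathcal I=[\sqrt n\,\Theta^{20}/4,\ 0.98\sqrt N]$. For a solution of $(G,\mu)$, put $\tau=\beta\|z\|$.

**Lemma 2.** *(a) For $Y\in\Sigma$ we have $\|Y_\pm\|\le n\kappa$, $\ \kappa^{-1}\le\|z\|,\|g\|\le2n\kappa$, and $-n\le p<0$. Moreover,*

$$\langle C,\zeta\rangle\ge p+\langle g,\zeta\rangle\qquad\text{whenever }X_0+\zeta\succeq0.\tag{7}$$

*(b) A solution of $(G,\mu)$ is unique and has $u=\Pi_K(G)$. Let primes refer to a solution of $(G,\mu')$, and put $\psi=\langle\hat z,\hat z'\rangle$. Then*

$$\tau'(\mu'-\mu)\le\beta\beta'(p'-p)\le\tau(\mu'-\mu),\tag{8}$$

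$$(\tau'\mu+\tau\mu')(1-\psi)\le(\mu'-\mu)(\tau-\tau').\tag{9}$$

*(c) For standard Gaussian $G$, w.o.p. every $\mu\in\mathcal I$ has a solution, with $\nu\asymp\sqrt N$.*

*Proof.* (a) The equation $\langle z,g\rangle=0$ is equivalent to

$$\langle C,Y_+\rangle+\langle X_0,Y_-\rangle=\langle C,X_0\rangle.\tag{10}$$

So $\operatorname{tr}Y_\pm\le n\kappa$ and $p=-\langle X_0,Y_-\rangle\in[-n,0)$. The lower bounds hold because $Y_+$ and $Y_-$ are singular. The difference of the two sides of (7) is $\langle Y_-,X_0+\zeta\rangle\ge0$.

(b) The set $\mathcal Z_p$ is compact and omits $0$, so $K$ is closed. By (7), $v$ lies in the polar cone of $K$. Since $u\in K$ and $u\perp v$, we have $u=\Pi_K(G)$.

Apply (7) to $\zeta=z'$, using $\beta g=G-\mu\hat z$ and $\langle G,\hat z'\rangle=\mu'$. This gives $\beta\beta'(p'-p)\ge\tau'(\mu'-\mu\psi)$. Together with the symmetric inequality, it implies (8) and (9).

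If $\mu=\mu'$, then $\hat z=\hat z'$, $\hat g=\hat g'$ and $p=p'$. The norms of $z$ and $g$ are then fixed by $\langle C,z\rangle=p\ne0$ and $\langle X_0,g\rangle=p+\langle C,X_0\rangle=\langle C,Y_+\rangle\ne0$.

(c) W.o.p. $\|G\|=\sqrt N+O(\Theta)$ and $|\langle G,\hat C\rangle|,|\langle G,\hat X_0\rangle|\le\Theta$. Minimize $\langle C,\zeta\rangle$ subject to $X_0+\zeta\succeq0$ and $\langle G,\zeta\rangle\ge\mu\|\zeta\|$. A small multiple of $G$ is strictly feasible, and sublevel sets are compact. The optimality conditions give complementary $X,S\succeq0$ such that $z=X-X_0$ and $g=C-S$ satisfy

$$\langle z,g\rangle=0,\qquad\langle G,z\rangle\ge\mu\|z\|,\qquad\langle G,g\rangle\ge\nu\|g\|.$$

Since $\mu,\nu>\Theta$, neither $X$ nor $S$ is zero, so $X-S\in\Sigma$. Since $\mu^2+\nu^2=\|G\|^2$, the two inequalities force $G=\mu\hat z+\nu\hat g$. ∎

## B Linear Convergence

**Proof of Theorem 3.** We show by induction that every round starts with $\|X^k-X^\star\|\le R$ and $\|y_1-\hat y^\star\|\le s$. The first bound holds for $k=0$ by Lemma 2(a). The second is trivial for $k\le k_0$. The choice of $k_0$ gives $s\alpha\le R$ always, and $s\alpha\ge R/2$ for $k\ge k_0$.

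Write $r_t=r(X_t)$, $q_t=q(X_t)$, and let $\eta$ be the step size. Since $X^\star$ is feasible for (4), we have $X_t\in\mathcal F$ and $\|X_t-X^\star\|\le4R$.

Suppose $\|y_t-\hat y^\star\|\le2s$. Then $q_t\le2s\|r_t\|+sR$, and C1 gives $\|r_t\|\le\Gamma(5R+\sqrt{2R\|r_t\|})$. Hence $\|r_t\|\le12\Gamma^2R$, and

$$\begin{aligned}\|y_{t+1}-\hat y^\star\|^2&=\|y_t-\hat y^\star\|^2-2\eta q_t-2\eta\langle y_t,r_t\rangle+\eta^2\|r_t\|^2\\&\le\|y_t-\hat y^\star\|^2-2\eta q_t+2s^2/T.\end{aligned}$$

So $\|y_t-\hat y^\star\|^2\le3s^2$ throughout the round. Telescoping gives

$$q(X^{k+1})\le\frac{18\Gamma^2sR}{\sqrt T},\qquad\|r(X^{k+1})\|=\frac{\|y_1-y_{T+1}\|}{\eta T}\le\frac{36\Gamma^2R}{\sqrt T}.$$

As $\sqrt T=400\Gamma^4$, condition C2 yields $\|X^{k+1}-X^\star\|\le R/2$.

Now let $k\ge k_0$, and let $t$ be the index chosen in step 3. By (6),

$$\varphi(y_t)\ge\langle C,X^{k+1}\rangle>\mathrm{OPT}-\sqrt m\,\|y^\star\|\,\frac{s^2\alpha}{4\Gamma}.$$

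If $\|\hat y_t-\hat y^\star\|\ge s/2$, then C3 with parameter $s/2$ gives a feasible point of (4) that contradicts this bound. If $y_t=0$, the same follows from C3 with $y=-\hat y^\star$. Thus $\|y^{k+1}-\hat y^\star\|\le s/2$. ∎

## C Comparison with Denoising

**Proof of Theorem 1.** Consider two maps between spaces of equal dimension:

$$\Phi_\theta(Y)=\cos\theta\,\hat z+\sin\theta\,\hat g,\qquad\Psi_m(Y,L')=\mathbb Rz\oplus L'.$$

Here $Y\in\Sigma$, $\theta\in(0,\pi/2)$, and $L'$ has codimension $m-1$ in $W$. The map $\Phi_\theta$ is injective by Lemma 2(b). Almost every subspace of codimension $m$ lies in the image of $\Psi_m$.

By (10), $\Sigma$ is a radial Lipschitz graph over part of the unit sphere. It is smooth outside the null set of singular matrices. Both maps are locally Lipschitz, so that set has null images and may be ignored. By Sard's theorem, the preimages of almost every $L$ under $\Psi_m$ are isolated. The optimal $Y$ form a convex set, so the optimal $Y$ is almost surely unique.

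*Jacobians.* On the tangent space of $\Sigma$ at $Y$, define

$$\omega=\langle\hat g,d\hat z\rangle=-\langle\hat z,d\hat g\rangle,\qquad U_1=P_W\,d\hat z,\qquad U_2=P_W\,d\hat g,$$

where $P$ denotes orthogonal projection. With $L''=W\ominus L'$, the two Jacobians are

$$|\det(\omega,\ \cos\theta\,U_1+\sin\theta\,U_2)|\qquad\text{and}\qquad|\det(\omega,\ P_{L''}U_1+P_{L'}U_2)|.$$

For the second, split the tangent space $\operatorname{Hom}(L,L^\perp)$ into four blocks. The motion of $L'$ inside $W$ covers $\operatorname{Hom}(L',L'')$ isometrically. The other three blocks are $\omega$, $P_{L''}U_1$ and $-P_{L'}U_2$.

We have $dz=J\,dY$ and $dg=(I-J)\,dY$. On $\ker\omega$ it follows that

$$\|z\|\|g\|\,\langle U_1\xi,U_2\xi'\rangle=\langle\xi,(J-J^2)\xi'\rangle,$$

which is a symmetric positive semidefinite form. If $\omega=0$, or if $U_1+U_2$ is singular on $\ker\omega$, then all the Jacobians vanish. Otherwise identify $\ker\omega$ with $W$ through $U_1+U_2$. Then $U_1$ is symmetric and $0\preceq U_1\preceq I$. In a suitable orthonormal basis, $U_1=\operatorname{diag}(t_i)$ and $U_2=\operatorname{diag}(1-t_i)$.

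Expand both determinants by columns. For $S\subset[N-2]$ let $\pi_S=j(Y)\prod_{i\in S}t_i\prod_{i\notin S}(1-t_i)$, where $j(Y)\ge0$ is the Jacobian of $(\omega,U_1+U_2)$. The two Jacobians become

$$\sum_S\pi_S\cos^{|S|}\theta\,\sin^{N-2-|S|}\theta\qquad\text{and}\qquad\sum_{|S|=m-1}\pi_S\det(E_S)^2.\tag{11}$$

The rows of $E$ are an orthonormal basis of $L''$, and $E_S$ consists of the columns in $S$. The second formula uses Jacobi's identity for complementary minors of an orthogonal matrix.

*Proof of (ii).* By (11) and the area formula, the conditional density of $L'$ is a mixture of the densities $\det(E_S)^2/\mathbb E\det(E_S)^2$. A standard Gaussian matrix factors as a square matrix times an independent uniform $E$. So the second moment of each such density is at most the corresponding quantity for a Gaussian minor. That quantity is $\prod_{j<m}(j+2)/j\le m^2$.

*Proof of (i).* Let $O_j$ be the area of the unit sphere in $\mathbb R^j$, and let $\pi_m=\sum_{|S|=m-1}\pi_S$. The Cauchy–Binet formula gives $\mathbb E\det(E_S)^2=\binom{N-2}{m-1}^{-1}$. The ratio of the volumes of the two Grassmannians is $O_mO_{N-m}/(O_NO_{N-1})$. Hence the optimal $Y$ has density

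$$f_m=\frac{O_mO_{N-m}}{O_NO_{N-1}}\binom{N-2}{m-1}^{-1}\pi_m.$$

Under $\mathbb E_m$, the angle $\theta=\arctan(\nu/\mu)$ is independent of $Y$ and of $\|G\|\sim\chi_N$. Its density is

$$b_m(\theta)=\frac{O_mO_{N-m}}{O_N}\cos^{m-1}\theta\,\sin^{N-m-1}\theta.$$

The identities $O_jO_{j+1}=2(2\pi)^j/(j-1)!$ and $O_j/O_{j+1}=\mathbb E\chi_j/\sqrt{2\pi}$ give

$$\frac{f_m\,b_m(\theta)}{2\,\mathbb E\chi_m\,\mathbb E\chi_{N-m}}=\frac{\pi_m\cos^{m-1}\theta\,\sin^{N-m-1}\theta}{O_N}.$$

By (11), the sum of the right side over $m$ is at most the Jacobian of $\Phi_\theta$ divided by $O_N$. Multiply by $F$ and integrate over $Y$, $\theta$ and $\|G\|$. The claim follows from the injectivity of $\Phi_\theta$, the bound $\mathbb E\chi_j\le\sqrt j$, and $|d\theta|=d\mu/\nu$. ∎

## D Curvature

**Proof of Theorem 4.** We replace $x_+$ by a smooth function that bends on the sparser side of the spectrum. The smoothed matrix function is nearly linear in $G$, and the cost of smoothing is controlled by $\operatorname{curv}(Y)$.

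### D.1 Choice of scale

Put $\epsilon_0=\Theta^{-8}$ and $\mathcal N(\eta)=\mathbb E\#\{i:|\lambda_i|\le\eta\}$. Let $\eta_0$ be the largest of the numbers $\eta=2^j\Theta^{10}$, $j\ge0$, with $\mathcal N(\eta)\ge\epsilon_0\eta^2$. If there is none, put $\eta_0=\Theta^{10}$ and call this the *sparse case*. In either case $\eta_0^2\le n\Theta^8$. Summing over dyadic scales and using $\mathcal N\le n$ gives

$$k(\eta_0)\lesssim\epsilon_0\Theta,\qquad\text{where }k(\eta)=\mathbb E\sum_i\frac1{\lambda_i^2+\eta^2}.$$

**Lemma 3.** *For $1\le\eta\le\eta_0$ we have $\mathcal N(\eta)\lesssim\eta\eta_0$.*

*Proof.* Let $\mathcal R=(Y-\mathrm i\eta)^{-1}$, $\mathfrak m=\mathbb E\operatorname{tr}\mathcal R$ and $k=k(\eta)$. Then $\mathbb E\|\mathcal R\|^2=k$ and $\operatorname{Im}\mathfrak m=\eta k$. Integration by parts gives $\mathbb E[G\mathcal R]=-\frac12\mathbb E[(\operatorname{tr}\mathcal R)\mathcal R+\mathcal R^2]$. With $Z=(B-\mathrm i\eta-\mathfrak m/2)^{-1}$, this becomes

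$$\mathbb E\mathcal R=Z+Z\Delta,\qquad\Delta=\tfrac12\mathbb E\big[(\operatorname{tr}\mathcal R-\mathfrak m)\mathcal R+\mathcal R^2\big].$$

The Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}\mathcal R)\le k/\eta^2$. Hence $\|\Delta\|\le(k+\sqrt k)/(2\eta)$. Take the imaginary part of the trace, and put $\varrho^2=k/(1+k/2)\le\min(k,2)$. We obtain

$$\|Z\|^2\le\varrho^2+\|Z\|(\varrho^2+\varrho)/2.$$

So $\|Z\|\le2\varrho$, and $|\mathfrak m-\operatorname{tr}Z|\lesssim k/\eta=\operatorname{Im}\mathfrak m/\eta^2$.

Let $Z_0,\mathfrak m_0$ be the same quantities at $\eta_0$. Since $k(\eta_0)$ is small, $|\operatorname{tr}ZZ_0|\le\|Z\|\|Z_0\|\le1$ and $\operatorname{Im}\mathfrak m_0\le\eta_0$. The resolvent identity gives

$$|\mathfrak m-\mathfrak m_0|\le\eta_0+\tfrac12|\mathfrak m-\mathfrak m_0|+O(1+\operatorname{Im}\mathfrak m/\eta^2).$$

Thus $\operatorname{Im}\mathfrak m\lesssim\eta_0$ once $\eta$ exceeds an absolute constant. Now use $\mathcal N(\eta)\le2\eta\operatorname{Im}\mathfrak m$. Smaller $\eta$ are covered by monotonicity. ∎

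For 1-Lipschitz $\phi$, the function $(\sum_i\phi(\lambda_i)^2)^{1/2}$ is 1-Lipschitz in $G$. Apply this to cutoffs that equal one on an interval and vanish at distance one from it. Together with Lemma 3, it shows that w.o.p.

$$\#\{|\lambda_i|\le\eta\}\lesssim\eta\eta_0\quad(1\le\eta\le2\eta_0),\qquad\sum_i\frac1{\lambda_i^2+\eta_0^2}\lesssim\epsilon_0\Theta.\tag{12}$$

Outside the sparse case, Lemma 3 gives $\mathcal N(2c_2\epsilon_0\eta_0)\le\frac12\mathcal N(\eta_0)$ for a small absolute $c_2$. So there is a deterministic sign $\sigma$ such that w.o.p.

$$\#\{i:\ c_2\epsilon_0\eta_0\le\sigma\lambda_i\le2\eta_0\}\gtrsim\epsilon_0\eta_0^2.\tag{13}$$

We work on the event that these bounds hold and $Y$ is nonsingular. Every quantity whose expectation is estimated below is at most $n^{O(1)}$, so the complement contributes $O(1)$.

### D.2 Smoothing

Define the *window* to be $(-2\eta_0,0)$ if $\sigma=1$, and $(0,2\eta_0)$ if $\sigma=-1$ or in the sparse case. Put $\mathcal M=\eta_0\sum_{\lambda_i\in\text{window}}|\lambda_i|$. Pairing each eigenvalue in the window with those counted in (13) gives

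$$\mathcal M\lesssim\epsilon_0^{-2}\operatorname{curv}(Y)+n.\tag{14}$$

In the sparse case (14) holds because $\mathcal M\lesssim\eta_0^4\le n$.

Choose a smooth $f_0$ that vanishes below $\eta_0$ and equals $x$ above $2\eta_0$, with $0\le f_0\le x_+$ and $|f_0''|\lesssim1/\eta_0$. Let $f=f_0$ for the positive window, and $f(x)=x+f_0(-x)$ for the negative one. Then $0\le x_+-f(x)\le|x|$, and $f=x_+$ outside the window. Hence

$$\|Y_+-f(Y)\|^2\le2\mathcal M.\tag{15}$$

Let $J_f$ be the Jacobian of $Y\mapsto f(Y)$. Its eigenvalues are the divided differences $f[\lambda_i,\lambda_j]$.

*First derivative.* Consider a pair of eigenvalues $x\ge y$, with corresponding eigenvalue $w$ of $J$.

- If $x$ is outside the window, then $f[x,y]\ge w$. So $w-f[x,y]^2\le w(1-w)$.
- If $x$ is in the negative window, then $w=0$.
- If $x$ is in the positive window and $y<-2\eta_0$, then $w\le2w(1-w)$.
- If $x$ is in the positive window and $|y|\le2\eta_0$, then $w\le2x/(x+|y|)$. By (12), the sum over such $y$ is $O(\Theta\eta_0\max(x,1))$.

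Only $O(\eta_0)$ eigenvalues have magnitude below one. Therefore

$$\operatorname{tr}J-\|J_f\|^2\lesssim\operatorname{curv}(Y)+\Theta(\mathcal M+\eta_0^2).\tag{16}$$

*Second derivative.* The Daleckii–Krein formula gives $\|\nabla J_f\|^2\lesssim\sum_{i,j,l}f[\lambda_i,\lambda_j,\lambda_l]^2$. For $x_1\ge x_2\ge x_3$, the divided difference $f[x_1,x_2,x_3]$ is the integral of $f''$ against the hat function on $[x_3,x_1]$ with peak at $x_2$ and integral $\frac12$. It vanishes unless $[x_3,x_1]$ meets the support of $f''$, and

$$|f[x_1,x_2,x_3]|\lesssim\frac1{|x_3|+\eta_0}\min\Big(1,\frac{|x_1|+\eta_0}{(x_2)_-}\Big).\tag{17}$$

Indeed, for $x_3\ge-4\eta_0$ this follows from $|f''|\lesssim1/\eta_0$. For $x_3<-4\eta_0$, use $\int|f''|\lesssim1$ and the height of the hat, which is at most $2/|x_3|$. If also $x_2<-4\eta_0$, the hat is $O((|x_1|+\eta_0)/|x_2x_3|)$ on the support of $f''$.

Square (17). By (12), the sum over $x_3$ contributes a factor $O(\epsilon_0\Theta)$. For $x_1\ge\eta_0$ the minimum is $O(w)$, so these pairs $(x_1,x_2)$ contribute $O(\operatorname{tr}J)$. Smaller $x_1$ occur only for the negative window, and then $|x_1|\le2\eta_0$. By (12) such pairs contribute $O((\epsilon_0\Theta\eta_0^2)^2)$. This is $O(\Theta^2\operatorname{tr}J)$ by (13), because every pair of positive eigenvalues has $w=1$. Thus

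$$\|\nabla J_f\|^2\lesssim\Theta^{-5}\operatorname{tr}J.\tag{18}$$

### D.3 Conclusion of the proof

Projecting onto linear functions of $G$, and then applying the Poincaré inequality to $J_f$, gives

$$\operatorname{Var}f(Y)\ge\|\mathbb EJ_f\|^2\ge\mathbb E\|J_f\|^2-\mathbb E\|\nabla J_f\|^2.$$

The Poincaré inequality also gives $V\le D$. By (15), $\operatorname{Var}f(Y)\le V+O(\sqrt{D\,\mathbb E\mathcal M}+\mathbb E\mathcal M)$. Put $\mathcal C=\mathbb E\operatorname{curv}(Y)$. Combining these bounds with (14), (16) and (18),

$$D-V\lesssim\Theta^{17}\mathcal C+\Theta^8\sqrt{D\mathcal C}+\Theta^{-5}D+n\Theta^9+\sqrt{nD}.$$

The last three terms are much smaller than $\Theta^{-4}D$. Hence $\mathcal C\gtrsim\Theta^{-24}D$.

Let $\operatorname{curv}_1$ be the sum defining $\operatorname{curv}$, with each term multiplied by $\min(1,\lambda_i^2)\min(1,\lambda_j^2)$. A pair with $|\lambda_i|<1$ contributes at most $\min(1,1/|\lambda_j|)$ to $\operatorname{curv}$. So (12) gives

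$$\mathcal C-\mathbb E\operatorname{curv}_1(Y)\lesssim\Theta\eta_0^2+n\lesssim n\Theta^9.$$

Each term of $\operatorname{curv}_1$ is the square of an $O(1)$-Lipschitz function of two eigenvalues. Hence $\sqrt{\operatorname{curv}_1}$ is $O(\sqrt n)$-Lipschitz on $\mathbb S^n$. Its deviations are w.o.p. $O(\Theta\sqrt n)$, which is much smaller than $\Theta^{-12}\sqrt D$. Since $\operatorname{curv}\ge\operatorname{curv}_1$, the theorem follows. ∎

## E Stability of the Denoising Problem

This section proves Theorem 5. We work on the event of Lemma 2(c). "Logarithmic measure" means $d\mu/\mu$.

### E.1 Property A1

By (9), $\tau$ is nonincreasing in $\mu$. By Lemma 2(a), $\log\tau$ has total variation $O(\log(n\kappa))$ on $\mathcal I$. The maximal inequality shows that, for $\mu$ outside a set of logarithmic measure $O(\delta/c_0)$,

$$|\log(\tau'/\tau)|\le\Theta\,|\log(\mu'/\mu)|\qquad\text{for all }\mu'\in\mathcal I.$$

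Fix such a $\mu\in\mathcal I_0$, and let $t_0=c_3/\Theta$ for a small absolute $c_3$. For $\mu'=(1\pm t)\mu$ with $t\le t_0$, we have $|\tau'/\tau-1|\lesssim\Theta t$. Then (9) gives $1-\psi\lesssim\Theta t^2$.

Let $\zeta=\chi\hat z+\zeta_\perp\in\mathcal Z_p$. By (7) at the primed solution and by (8),

$$\langle G-\mu'\hat z',\zeta\rangle\le\beta'(p-p')\le-\alpha\frac{\tau'}{\tau}(\mu'-\mu).$$

Substituting $G=\mu\hat z+v$ gives

$$(\mu'-\mu)\Big(\alpha\frac{\tau'}\tau-\chi\Big)\le\mu\tilde q(\zeta)-\chi\mu'(1-\psi)+\mu'\sqrt{2(1-\psi)}\,\|\zeta_\perp\|.$$

Choose $\mu'-\mu$ to have the sign of $\alpha-\chi$, and use $|\chi|\le\alpha+|\alpha-\chi|$. We get

$$|\alpha-\chi|\lesssim\Theta t\alpha+\tilde q(\zeta)/t+\sqrt\Theta\,\|\zeta_\perp\|.$$

Take $t=t_0\min(1,\sqrt{\tilde q/\alpha})$, or let $t\to0$ if $\tilde q=0$. This proves the first part of A1.

For the second part, let subscripts $\pm$ refer to $(1\pm t_0)\mu$. Then $\tau_-\le2\tau_+$. Bounding both sides of $p_+-p\le p_+-p_-$ by (8) gives $\beta_-\le4\beta$. Hence $\|z_-\|=\tau_-/\beta_-\ge\alpha/4$. Also (8) gives $p-p_-\ge t_0\mu\|z_-\|/(2\beta)$. We may therefore take

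$$\zeta^\circ=z+\frac{\alpha}{4\|z_-\|}(z_--z).$$

### E.2 Curvature at the solution

**Lemma 4.** *There is a deterministic set $\mathcal E$, a union of $O(\log^2(n\kappa))$ intervals of logarithmic length $O(\Theta^{-2})$, with the following property. W.o.p., for all $\mu\in\mathcal I\setminus\mathcal E$, the solution of $(G,\mu)$ satisfies*

$$\operatorname{curv}(aX_0-\beta C+G)\ge\Theta^{-25}\mu^2.$$

*Proof.* For deterministic $(a,\beta)$, let $P$ and $Q$ be the positive and negative parts of $aX_0-\beta C+G$. Let $U=P-aX_0$, so that $Q=\beta C+U-G$. Let $D$ and $V=V(a,\beta)$ be as in Theorem 4. Integration by parts gives $D=\mathbb E\langle G,U\rangle$. Expanding $\mathbb E\langle P,Q\rangle=0$ then gives

$$\langle\mathbb EP,\mathbb EQ\rangle=D-V.\tag{19}$$

The parameters of every solution lie in $[(n\kappa)^{-2},(n\kappa)^2]^2$. Take a net of this square, of size $(n\kappa)^{O(1)}$, such that rounding moves $aX_0$ and $\beta C$ by at most $\frac12$ each. The norms $\|U\|$, $\|G\|$ and $\|G-U\|$ are 1-Lipschitz in $G$. W.o.p., at every net point, they are within $O(\Theta)$ of their root mean squares, and the conclusion of Theorem 4 holds wherever its hypotheses do.

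At the parameters of a solution, (3) gives $U=u$, so $\|U\|^2=\langle G,U\rangle=\mu^2$. At the nearest net point, polarization therefore gives

$$\mathbb E\|U\|^2=\mu^2+O(n\Theta),\qquad D=\mu^2+O(n\Theta).$$

If $D-V\ge\Theta^{-4}D/2$ there, Theorem 4 gives the claim. Otherwise

$$D-V,\qquad|\mu^2-V|,\qquad\|\mathbb EU\|^2\qquad\text{are all }O(\Theta^{-4}\mu^2).\tag{20}$$

We show that (20) confines $\mu$ to a small deterministic set.

Round $a$ and $\beta$ up to powers of two, $\lambda a$ and $\lambda'\beta$, with $\lambda,\lambda'\in[1,2]$. Define the positive semidefinite matrices

$$P_1=P+(\lambda-1)\mathbb EP,\qquad Q_1=Q+(\lambda'-1)\mathbb EQ,$$

and let $\tilde Y=P_1-Q_1=\lambda\mathbb EP-\lambda'\mathbb EQ+G$. Since $P_1-\tilde Y_+=Q_1-\tilde Y_-$, equation (19) gives

$$\mathbb E\|P_1-\tilde Y_+\|^2=\mathbb E\langle P_1-\tilde Y_+,Q_1-\tilde Y_-\rangle\le\mathbb E\langle P_1,Q_1\rangle=(\lambda\lambda'-1)(D-V).$$

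The matrix $\tilde Y$ differs from $\lambda aX_0-\lambda'\beta C+G$ by $(\lambda-\lambda')\mathbb EU$. Also $P_1$ has variance $V$. It follows from (20) that

$$\big|\mu-\sqrt{V(\lambda a,\lambda'\beta)}\big|\lesssim\Theta^{-2}\mu.$$

There are only $O(\log^2(n\kappa))$ pairs of powers of two in the square. The corresponding intervals form $\mathcal E$. ∎

### E.3 Property A2

By (8) and Lemma 2(a), the map $\mu\mapsto p$ is increasing and bi-Lipschitz on $\mathcal I$, with constants $(n\kappa)^{O(1)}$. On its image, the nondecreasing function $p\mapsto\|\Pi_{K_p}G\|$ is its inverse. This has three consequences.

- If $\|\Pi_{K_p}G\|$ is interior to $\mathcal I$, then $\Pi_{K_p}G$ comes from a solution at level $p$.
- By Appendix C and Fubini's theorem, for almost every $p$ that solution is nonsingular for almost every $G$.
- A property that holds w.o.p. for almost every fixed $p\in[-n,0)$ fails on a set of $\mu$ with expected logarithmic measure $e^{-\Omega(\Theta^2)}$.

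So fix $p$ and $K=K_p$. W.o.p., both $\|\Pi_K(\pm G)\|$ are within $O(\Theta)$ of $\bar\mu=\mathbb E\|\Pi_KG\|$. This gives the first part of A2. We need only consider $\bar\mu$ within $O(\Theta)$ of $\mathcal I_0$. After discarding a set of $\mu$ of logarithmic measure $O(\delta/c_0)$, we may also assume that $\bar\mu$ is at distance at least $\Theta^2$ from $\mathcal E$.

Let $J_K$ be the Jacobian of $\Pi_K$. It exists almost everywhere and satisfies $0\preceq J_K\preceq I$ and $J_K(G)G=\Pi_KG$.

*Trace.* For $|t|\le\frac12$, the map $G\mapsto G+t\Pi_KG$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathbb E\big[\det(I+tJ_K)\,e^{-(t+t^2/2)\|\Pi_KG\|^2}\big]=1.$$

We have $\log\det(I+tJ_K)\ge(t-t^2)\operatorname{tr}J_K$. Markov's inequality with $t=\pm\Theta/\bar\mu$ shows that w.o.p.

$$\operatorname{tr}J_K=\bar\mu^2+O(\Theta\bar\mu).\tag{21}$$

*Frobenius norm.* Use the notation of Lemma 4, with $J$ evaluated at $aX_0-\beta C+G$. We have $\Pi_KG=P-aX_0$ whenever $a,\beta>0$ solve

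$$\langle C,P\rangle-a(\langle C,X_0\rangle+p)=0,\qquad\langle X_0,Q\rangle+\beta p=0.$$

The determinant of the derivative of this system in $(a,\beta)$ is

$$-\big(\langle C,(I-J)X_0\rangle+p\big)^2-\langle C,JC\rangle\langle X_0,(I-J)X_0\rangle.$$

It is negative, because $C,X_0\succ0$ and the matrix is indefinite. So $(a,\beta)$ is locally smooth in $G$, and $J_K-J$ has rank at most two. By interlacing, $\operatorname{tr}(J_K-J_K^2)\ge\operatorname{tr}(J-J^2)-4$. Lemma 4 and (21) now give, w.o.p.,

$$\|J_K\|\le(1-3\gamma)\bar\mu.\tag{22}$$

*Finite increments.* Call a pair $(G,H)$ *regular* if $J_K(G)$ exists and

$$\|J_KH\|\le(1-2\gamma)\bar\mu,\qquad\langle H,J_KH\rangle=\bar\mu^2+O(\Theta\bar\mu),\qquad\langle\Pi_KG,H\rangle=O(\Theta\bar\mu).$$

By (21), (22) and concentration in $H$, an independent standard Gaussian pair is regular w.o.p.

The rotated pair $G_\phi=\cos\phi\,G+\sin\phi\,H$, $\ H_\phi=\partial_\phi G_\phi$ has the same law for every $\phi$. Apply the maximal inequality in $\phi$ and average over the starting angle. It follows that w.o.p., for all $\theta\in(0,1]$ at once, the irregular $\phi\in[0,\theta]$ have measure at most $n^{-4}\theta$.

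The path $u_\phi=\Pi_KG_\phi$ is w.o.p. $O(n)$-Lipschitz. At regular $\phi$ we have $\dot u_\phi=J_K(G_\phi)H_\phi$, and

$$\langle H,\dot u_\phi\rangle=\sin\phi\,\langle u_\phi,H_\phi\rangle+\cos\phi\,\langle H_\phi,J_K(G_\phi)H_\phi\rangle.$$

Integrating,

$$\|u_\theta-u\|\le\big((1-2\gamma)\bar\mu+1\big)\theta,\qquad\langle H,u_\theta-u\rangle=\bar\mu^2\sin\theta+O(\Theta\bar\mu\theta).$$

For $s=\tan\theta$, homogeneity gives $\Pi_K(G+sH)=u_\theta/\cos\theta$. Since $s\le\gamma/10$ and $\Theta/\bar\mu\lesssim\Theta^{-39}$, the bounds in A2 follow. They hold w.o.p. over $(G,H)$. By Markov's inequality, w.o.p. in $G$ they hold w.o.p. in $H$. ∎

## F Regularity Condition

**Proof of Theorem 6.** Form $(G,\mu)$ as in Theorem 1. For $m$ in the stated range, w.o.p. $\mu=\sqrt m+O(\Theta)\in\mathcal I_0$ and $\nu=\sqrt{N-m}+O(\Theta)$. Apply Theorem 1(i) to

$$F=(\nu/\mu)\,\mathbf 1\{\mu\in\mathcal I_0,\ (G,\mu)\text{ is not good}\}.$$

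Together with Theorem 5, this gives $\sum_m m^{-1}\mathbb P_m(\text{not good})\lesssim\delta/c_0$. It remains to show that, given a good pair, the regularity condition holds w.o.p.

By Theorem 1(ii) and the Cauchy–Schwarz inequality, a property of $L'$ that holds w.o.p. under the uniform law also holds w.o.p. here. We may therefore argue as if $L'=\ker M$, with $M:W\to\mathbb R^{m-1}$ standard Gaussian. Write $\zeta_W=P_W\zeta$.

The maps $\mathcal A$ and $\zeta\mapsto(\langle v,\zeta\rangle,M\zeta_W)$ have the same kernel, and w.o.p. both have all singular values $\asymp\sqrt N$. So they differ by a linear map of $\mathbb R^m$ whose singular values are $\asymp1$. Since $\mathcal A^*y^\star=v/\beta$, we obtain, for $X=X_0+\zeta\in\mathcal F$,

$$\|r(X)\|\asymp\|M\zeta_W\|/\mu+\tilde q(\zeta),\qquad q(X)\asymp\tilde q(\zeta),\qquad\|y^\star\|\asymp1/\beta.\tag{23}$$

Similarly, for each unit vector $y$ there is $y'\in\mathbb R^{m-1}$ such that

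$$\langle y,r(X)\rangle=\langle y',M\zeta_W\rangle/\mu+O(\tilde q(\zeta)),\qquad\|y'\|\asymp\operatorname{dist}(y,\mathbb Ry^\star).\tag{24}$$

### F.1 Smoothness and primal growth

Let $H$ satisfy A2. Put $u_s=u+e_s$ and $v_s=G+sH-u_s$, so that $v_s$ lies in the polar cone of $K$. Then

$$-\langle v_s,u\rangle-\langle v,u_s\rangle=s\langle H,e_s\rangle-\|e_s\|^2\le2\mu^2s^2,\tag{25}$$

and both terms on the left are nonnegative. Pair the identity $sH=e_s+v_s-v$ with $\zeta_\perp$, where $\zeta\in K$. This gives

$$\langle H,\zeta_\perp\rangle\le(1-\gamma)\mu\|\zeta_\perp\|+2\mu s\|\zeta\|+\mu\tilde q(\zeta)/s.$$

Since $-v=u-G$, the first part of A2 gives $\tilde q\le3\|\zeta\|$. We may thus take $s=\frac\gamma{10}\sqrt{\tilde q/(3\|\zeta\|)}$, or let $s\to0$ if $\tilde q=0$. The vector $\zeta_\perp-\zeta_W$ is a multiple of $\hat g$ of norm $O(\tilde q)$. Hence w.o.p., for all $\zeta\in K$,

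$$\langle H,\zeta_W\rangle\le(1-\gamma)\mu\|\zeta_W\|+O\big(\gamma^{-1}\mu\sqrt{\|\zeta\|\tilde q}\big).$$

By symmetry the same holds for $-H$. In Lemma 1 we have $\|h\|=\mu+O(\Theta)$ w.o.p. Apply that lemma to unit $\zeta\in K$ and unit $y$, first with $(i,j)=(\zeta,y)$, and then with $i=(\zeta,y)$ and a single $j$. We find that w.o.p., for all $\zeta\in K$,

$$\frac\gamma2\|\zeta_W\|-O\big(\gamma^{-1}\sqrt{\|\zeta\|\tilde q}\big)\le\frac{\|M\zeta_W\|}\mu\le3\|\zeta_W\|+O\big(\gamma^{-1}\sqrt{\|\zeta\|\tilde q}\big).\tag{26}$$

Let $X=X_0+\zeta\in\mathcal F$ and $d=\|X-X^\star\|$. Then $\|\zeta_W\|\le d$ and $\|\zeta\|\le\alpha+d$. The upper bound in (26) and (23) give

$$\|r(X)\|\lesssim d+\gamma^{-1}\sqrt{(\alpha+d)\tilde q}.$$

This is C1 when $d\le\alpha$. When $d>\alpha$, use $\tilde q\le6d$.

The lower bound in (26), with A1 and (23), gives

$$d\le\Gamma_0\big(\|r(X)\|+\sqrt{\alpha q}+\sqrt{dq}\big),\qquad\Gamma_0=\Theta^{O(1)}.$$

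Since $\Gamma_0\sqrt{dq}\le d/2+\Gamma_0^2q/2$ and $q\le\|r(X)\|$, this is C2.

### F.2 Dual growth

For dyadic $t\le\gamma/10$, let

$$\mathcal T_t=\{w\in K:\ \|w-u\|\le\mu t,\ \tilde q(w)\le2\mu t^2\}.$$

By A2 and (25), $u_t\in\mathcal T_t$. Also $(u_t)_W=(e_t)_W$. So w.o.p., for all such $t$,

$$\langle H,(u_t)_W\rangle-\|h\|\,\|(u_t)_W\|\ge(1-\gamma/4)\mu^2t-(1-\gamma)\mu^2t-O(\Theta\mu t)\ge\gamma\mu^2t/2.$$

Apply Lemma 1 with $i=(t,y')$ and $j=w$. W.o.p., for every such $t$ and every unit $y'$, some $w\in\mathcal T_t$ has $\langle y',Mw_W\rangle\ge\gamma\mu^2t/2$.

Choose $\lambda>0$ with $\zeta=\lambda w/\mu\in\mathcal Z_p$. By A1,

$$\|\zeta-z\|\lesssim\Theta t(\lambda+\sqrt{\alpha\lambda}).$$

Since $\|\zeta\|=\lambda(1+O(t))$ and $\Theta t$ is small, it follows that $\lambda\asymp\alpha$ and $\|\zeta-z\|\lesssim\Theta t\alpha$.

We can now collect two facts, for a suitable $\Gamma_1=\Theta^{O(1)}$. First, by (24), for each unit $y$ and dyadic $t\le1/\Gamma_1$ there is $X_1\in\mathcal F$ with

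$$\|X_1-X^\star\|\le\Gamma_1t\alpha,\qquad\langle y,r(X_1)\rangle\ge t\alpha\big(\operatorname{dist}(y,\mathbb Ry^\star)/\Gamma_1-\Gamma_1t\big).\tag{27}$$

Second, by A1, (23) and C1, the point $X^\circ=X_0+\zeta^\circ$ has

$$\|X^\circ-X^\star\|\le2\alpha,\qquad\|r(X^\circ)\|\le\Gamma_1\alpha,\qquad\langle C,X^\circ\rangle\le\mathrm{OPT}-\sqrt m\,\|y^\star\|\,\alpha/\Gamma_1.$$

By (6), it also has $q(X^\circ)\ge\alpha/\Gamma_1$.

Let $y$ and $s$ be as in C3. At the cost of a factor $\Gamma_1^4$ in $\Gamma$, we may assume $s\le\Gamma_1^{-2}$.

If $\|y+\hat y^\star\|\le s$, then $\langle y,r(X^\circ)\rangle\ge\alpha/\Gamma_1-s\Gamma_1\alpha\ge0$. The point $X=X^\star+\frac s2(X^\circ-X^\star)$ satisfies C3.

Otherwise $\operatorname{dist}(y,\mathbb Ry^\star)\ge s/2$. Take a dyadic $t\in[s/(8\Gamma_1^2),\,s/(4\Gamma_1^2)]$ in (27), so that $\langle y,r(X_1)\rangle\ge s^2\alpha/(32\Gamma_1^3)$. Put

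$$X=(1-\theta)X_1+\theta X^\circ,\qquad\theta=\frac{s^2}{64\Gamma_1^4}.$$

Then $\langle y,r(X)\rangle\ge0$ and $\|X-X^\star\|\le s\alpha$. The cost of $X$ is below OPT by at least $\sqrt m\,\|y^\star\|\,s^2\alpha/(64\Gamma_1^5)$. Thus C3 holds with $\Gamma=\Theta^{O(1)}$. ∎
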